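# The Price of Quasi-Optimal Navigation in Sphere Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much longer than a shortest path the trajectories of the quasi-optimal navigation feedback of Cheniouni, Tayebi and Berkane can be. Obstacles are processed in line-of-sight order, which agrees with the published algorithm when the radii are equal. In the plane, for any number of disjoint discs, every trajectory has finite length. Those that converge to the target are at most 5/3 times as long as the straight-line distance. In every dimension $n\ge3$, no such bound exists. There is a world of widely separated unit balls with an asymptotically stable periodic orbit, and with trajectories that converge to the target after arbitrarily long detours. More generally, a suitable chain of unit balls makes the closed loop approximate, on a small patch of one obstacle, any prescribed smooth direction field on an $(n-1)$-dimensional ball.

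## I. Introduction

Autonomous navigation requires a vehicle to reach a target without collision, preferably along a short path. Planning methods search for such a path and then track it. Feedback methods prescribe a velocity at every position, so the length of the path has to be analysed afterwards.

Navigation functions [3] and safety velocity cones [4] give safety and almost global convergence in sphere worlds, but are not designed to minimize length. Length was addressed in [1], where the nominal velocity is projected successively onto the cones enclosing the blocking obstacles. The resulting path is the shortest one for a single obstacle, and is called *quasi-optimal* for several. It matched the shortest path in 93% to 98% of the planar tests of [1]. The extended version [2] proves almost global stability in the plane under a condition on the obstacles. It also states that, in any dimension, all trajectories converge to the set of equilibria, and it leaves the region of attraction open for $n\ge3$. A hybrid feedback achieving global optimality with one obstacle is given in [5].

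Worst-case length ratios are classical for online navigation algorithms [6], [7], but those algorithms differ from the feedback of [1]. Limit cycles are known for safety filters based on control barrier functions [8], which are also different controllers.

To our knowledge, it has not been asked whether a quasi-optimal path is within a constant factor of an optimal one. In this paper, we show that the answer depends on the dimension.

- For $n=2$, with obstacles taken in line-of-sight order, the factor is less than 5/3 for every trajectory converging to the target (Theorem 1).
- For $n\ge3$, chains of unit balls make the feedback imitate prescribed dynamics on an obstacle's surface (Theorem 2).
- Consequently, for $n\ge3$ the factor is unbounded and attracting periodic orbits occur (Theorem 3). This disproves the convergence statement of [2] in these dimensions.

The planar result comes from reading the successive projections as the sliding motion of [4], run from the target towards the vehicle. The higher-dimensional results use the bracket and polynomial approximation method of ensemble control [9]–[11].

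## II. Notations and Preliminaries

We write $\mathcal B(c,r)$ for a closed ball, $\mathbb S^{k-1}$ for the unit sphere of $\mathbb R^k$, and $\mathring{\mathcal A}$ and $\partial\mathcal A$ for the interior and boundary of a set. The length of a path is $\ell(\cdot)$. We set $[s]_+:=\max(s,0)$, $p\wedge q:=pq^\top-qp^\top$ and, for a unit vector $a$, $\pi^\perp(a):=I-aa^\top$. A *domain* is a compact connected set that is the closure of an open set with smooth boundary.

We use the following known fact.

**Fact 1.** In a planar domain, a locally shortest path is shortest among all paths homotopic to it with the same endpoints.

Indeed, such a domain is locally CAT(0) in its length metric [13]. Its universal cover is therefore CAT(0), and local geodesics there are minimizing [14, II.4.1 and II.1.4].

## III. Problem Formulation

The workspace is $\mathcal W=\mathcal B(0,r_0)\subset\mathbb R^n$, and the obstacles are finitely many balls $\mathcal O_i=\mathcal B(c_i,r_i)$. The following assumptions hold throughout.

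**Assumption 1.** Every obstacle is contained in $\mathring{\mathcal W}$.

**Assumption 2.** The obstacles are pairwise disjoint.

The free space is $\mathcal F:=\mathcal W\setminus\bigcup_i\mathring{\mathcal O}_i$, the target is $x_d\in\mathring{\mathcal F}$, and the nominal control is $u_d(x):=\gamma(x_d-x)$ with $\gamma>0$. For $x\in\mathcal F$, let

$$a_i:=\frac{c_i-x}{\|c_i-x\|},\qquad \theta_i:=\arcsin\frac{r_i}{\|c_i-x\|},\qquad \tau_i:=\sqrt{\|c_i-x\|^2-r_i^2}.$$

Thus $\tau_i$ is the length of a tangent from $x$ to $\mathcal O_i$, and $\mathcal K_i(x):=\{v: a_i^\top v\ge\|v\|\cos\theta_i\}$ is the enclosing cone. The projection of [1], extended by the identity outside $\mathcal K_i(x)$, is

$$\xi_i(v):=v-\big[a_i^\top v-\cot\theta_i\,\|\pi^\perp(a_i)v\|\big]_+\,a_i.\tag{1}$$

For $v\in\mathcal K_i(x)$, it lies on the surface of the cone and satisfies

$$\xi_i(v)=\pi^\perp(a_i)v+\cot\theta_i\,\|\pi^\perp(a_i)v\|\,a_i,\qquad \|\xi_i(v)\|=\frac{\|\pi^\perp(a_i)v\|}{\sin\theta_i}\le\|v\|.\tag{2}$$

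The control at $x$ is computed as follows. Start with $v_0=u_d(x)$ and $p_0=x_d$. If the segment from $p_{j-1}$ to $x$ enters the interior of an obstacle, let $\mathcal O_{i_j}$ be the first one entered, and set

$$v_j:=\xi_{i_j}(v_{j-1}),\qquad p_j:=x+\tau_{i_j}v_j/\|v_j\|.$$

The point $p_j$ is the point of tangency with $\mathcal O_{i_j}$. Stop when the segment is free or when $v_j=0$, and let $u(x)$ be the last vector obtained. We study the solutions in $\mathcal F$ of

$$\dot x=u(x).\tag{3}$$

**Remark 1.** In [1], [2], the next obstacle is described as the closest one, and [2, Algorithm 1] selects the blocking obstacle nearest to $p_{j-1}$. For equal radii, this is exactly the line-of-sight order above, because two disjoint congruent balls are separated by the bisecting hyperplane of their centers. For unequal radii the two rules can differ. Our statements then concern the line-of-sight order, which always gives a continuous feedback (Lemma 1).

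Our objective is to decide whether the solutions of (3) that converge to $x_d$ are within a universal factor of the shortest paths.

## IV. Obstacles Ordering and Sliding Paths

The selection procedure amounts to sorting the obstacles by tangent length.

**Lemma 1.** List the obstacles with $\tau_i<\|x_d-x\|$ as $l_1,\dots,l_s$, in order of nonincreasing $\tau_i$. Then

$$u(x)=\xi_{l_s}\circ\cdots\circ\xi_{l_1}\big(u_d(x)\big).\tag{4}$$

The map $u$ is continuous on $\mathcal F$ and locally Lipschitz on $\mathring{\mathcal F}$. From every point of $\mathcal F$, system (3) has a solution defined for all $t\ge0$. Every nonconstant solution stays in $\mathcal U:=\{x\in\mathcal F:u(x)\ne0\}$.

*Proof.* See Appendix A. ∎

Fix $x\in\mathcal U$, and let $q_j$ be the point where the segment from $p_{j-1}$ to $x$ enters $\mathcal O_{i_j}$. The *sliding path* $y_x$ goes straight from $x_d$ to $q_1$, along a great circle to $p_1$, straight to $q_2$, and so on, and ends at $x$.

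We parametrize it by taking $\dot y=x-y$ on the segments, and $\dot y$ equal to the tangential part of $x-y$ on the arcs. It is then defined on $[0,\infty)$, and we set $y_x(\infty):=x$. This is the motion of [4] with the roles of the vehicle and the target exchanged.

Define

$$\kappa:=\max_{0\le\theta\le\pi/2}\frac{\pi/2+\theta}{1+\tan(\theta/2)}\approx1.6666.$$

**Lemma 2.** One has $\kappa<5/3$ and $\ell(y_x)\le\kappa\|x-x_d\|$ for all $x\in\mathcal U$. The map $(x,t)\mapsto y_x(t)$ is continuous on $\mathcal U\times[0,\infty]$.

*Proof.* See Appendix B. ∎

This length estimate is elementary and of a kind familiar in online navigation. The vehicle does not follow the sliding path, so what remains is to transfer the estimate to its trajectory.

## V. Length and Stability Analysis

### A. Two-Dimensional Case

In the plane, the trajectory is locally shortest, and the sliding paths determine its homotopy class.

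**Theorem 1.** Let $n=2$. Under Assumptions 1 and 2, every solution of (3) has the following properties.

1. For every $T\ge0$,
$$\ell(x|_{[0,T]})\le\kappa\big(\|x(0)-x_d\|+\|x(T)-x_d\|\big).$$
2. It has finite length and converges to a single equilibrium.
3. If it converges to $x_d$, its length is at most $\kappa\|x(0)-x_d\|\le\frac53\|x(0)-x_d\|$.

*Proof.* See Appendix C. ∎

The bound does not depend on the number, sizes or spacing of the discs. The constant in item 3 cannot be lowered below $\pi/2\approx1.571$. To see this, place $x(0)$ and $x_d$ next to almost antipodal points of a single disc.

### B. Higher-Dimensional Case

We first give a convergence criterion, valid in any dimension.

**Lemma 3.** Suppose that all obstacles lie in an open half-space whose boundary contains $x_d$. Then every solution starting outside the cone
$$\mathcal C:=\Big\{x_d+\sum_i m_i(c_i-x_d): m_i\ge0\Big\}$$
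converges to $x_d$.

*Proof.* See Appendix D. ∎

Now let $n\ge3$ and $k:=n-1$. We split $\mathbb R^n=\mathbb R^k\times\mathbb R$ into horizontal and vertical parts. Given $\eta,\lambda>0$ and $b_1,\dots,b_N\in\mathbb R^k$, with $b_0:=0$, the *chain world* consists of the unit balls $\mathcal O_0,\dots,\mathcal O_N$ and the target defined by

$$c_j:=(\eta\lambda b_j,\,-\lambda^{j-N}),\qquad x_d:=(0,\,-2\lambda^{-N}),\tag{5}$$

inside any sufficiently large workspace. As $\lambda\to0$, the centers approach the vertical axis and the gaps between the balls tend to infinity. We parametrize the top of the uppermost ball by

$$X(w):=c_N+\Big(\eta\lambda(w-b_N),\ \sqrt{1-\eta^2\lambda^2\|w-b_N\|^2}\Big).$$

The motion there is governed by the recursion

$$\omega_0(w):=\frac w{\|w\|},\qquad \omega_j(w):=\frac{\omega_{j-1}(w)+\eta(w-b_j)}{\|\omega_{j-1}(w)+\eta(w-b_j)\|}.\tag{6}$$

**Lemma 4.** Let $\Sigma\subset\mathbb R^k\setminus\{0\}$ be a domain on which $\eta\|w-b_j\|<1$ for all $j$. For all sufficiently small $\lambda$, the following hold in the chain world.

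1. On $X(\Sigma)$, the control is tangent to $\partial\mathcal O_N$, and (3) reads $\dot w=g_\lambda(w)$ with $g_\lambda$ smooth and nowhere zero. Moreover, $g_\lambda/\|g_\lambda\|\to\omega_N$ in $C^1(\Sigma)$ as $\lambda\to0$.
2. In a neighborhood of $X(\Sigma)$ in $\mathcal F$, solutions are unique in forward time. While in this neighborhood, they satisfy $\dot\tau_N=-\|u\|$ until they reach $\partial\mathcal O_N$, and then remain on $\partial\mathcal O_N$.

*Proof.* See Appendix E. ∎

The offsets $b_j$ act in (6) as one control input shared by a continuum of systems indexed by $w$. This family is approximately controllable.

**Lemma 5.** Let $Q\subset\mathbb R^k\setminus\{0\}$ be a domain, let $f:Q\to\mathbb S^{k-1}$ be smooth and homotopic to $\omega_0$, and let $\delta>0$. There is $B>0$ such that, for every sufficiently small $\eta$, one can choose $N$ and $b_1,\dots,b_N\in\mathcal B(0,B)$ with $\|\omega_N-f\|_{C^1(Q)}<\delta$.

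*Proof.* See Appendix F. ∎

**Theorem 2.** Let $n\ge3$, and let $Q$, $f$ and $\delta$ be as in Lemma 5. There is a chain world, with all gaps between obstacles larger than $1/\delta$, in which (3) reads $\dot w=g(w)$ on $X(Q)$. Here $g$ is smooth and nowhere zero, and
$$\big\|\,g/\|g\|-f\,\big\|_{C^1(Q)}<\delta.$$

*Proof.* Apply Lemma 5 with $\delta/2$, taking $\eta$ so small that $\eta(B+\max_Q\|w\|)<1$. Then apply Lemma 4 with $\Sigma=Q$ and $\lambda$ small. ∎

If $Q$ is a ball, the homotopy condition is automatic, so every smooth direction field is allowed. We can now answer our question for $n\ge3$.

**Theorem 3.** For every $n\ge3$ and $\Delta>0$, there is a sphere world of unit balls, satisfying Assumptions 1 and 2 and with all gaps between obstacles larger than $\Delta$, in which the following hold.

1. System (3) has a nonconstant, orbitally asymptotically stable periodic orbit.
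2. For every $M>0$, there is a nonempty open set of initial conditions whose solutions converge to $x_d$ and are more than $M$ times as long as the shortest collision-free path.

Both properties persist under small perturbations of the centers, the radii and the target.

*Proof.* See Appendix G. ∎

**Remark 2.** Lemma 4 and Theorem 1(ii) of [2], in the arXiv numbering, assert that all trajectories converge to the set of equilibria under Assumptions 1 and 2. By Remark 1, item 1 above is a counterexample for every $n\ge3$. It does not contradict Theorem 2 of [1], which further assumes that no obstacle meets the central half-line of another. Chain worlds violate that assumption.

**Remark 3.** For $n\ge4$, the field $h$ in Appendix G can be replaced by a suspension of Smale's horseshoe in the same tube. Hyperbolic sets persist under $C^1$ perturbations, so Theorem 2 also produces chaotic invariant sets in these dimensions.

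## VI. Conclusion

In the plane, successive cone projections in line-of-sight order lose at most a factor 5/3 on every trajectory that converges to the target. From dimension three on, they guarantee neither a bounded detour nor convergence to an equilibrium, even for congruent and widely separated obstacles. The best planar constant relative to the straight-line distance lies in $[\pi/2,\kappa]$ and remains to be found. We have not estimated the number of balls needed in Theorem 3, and we do not know whether periodic orbits can occur under the additional assumption of [1].

## Appendix

### A. Proof of Lemma 1

A ray from $x$ that meets $\mathcal O_i$ does so between distances $t_1\le t_2$ with $t_1t_2=\tau_i^2$. Hence its point at distance $\tau_i$ belongs to $\mathcal O_i$. Since the balls are disjoint, this has three consequences.

- A ray from $x$ meets obstacles in order of increasing $\tau_i$.
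- If the ray enters $\mathring{\mathcal O}_i$ and contains $p\in\mathcal F$, then the segment from $x$ to $p$ enters $\mathring{\mathcal O}_i$ exactly when $\tau_i<\|p-x\|$.
- If $\tau_i=\tau_l$ with $i\ne l$, then $\mathcal K_i(x)\cap\mathcal K_l(x)=\{0\}$. If $\tau_i=\|x_d-x\|$, then $u_d(x)\notin\mathcal K_i(x)$.

The map $\xi_i$ changes $v$ exactly when the ray directed by $v$ enters $\mathring{\mathcal O}_i$. The factors that act nontrivially in (4) are therefore precisely $\xi_{i_1},\xi_{i_2},\dots$, which proves (4).

Fix $x^*\in\mathcal F$. For $x$ near $x^*$, the list changes only in two ways. Obstacles tied at $x^*$ may be permuted, and obstacles with $\tau_i(x^*)=\|x_d-x^*\|$ may be added at the front. The conclusions of the third consequence persist near $x^*$. Thus the added factors act trivially. The tied factors commute, because each preserves its own cone and is the identity outside it.

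So (4) holds near $x^*$ with the fixed list of $x^*$. By (1), $u$ is continuous on $\mathcal F$ and locally Lipschitz away from the obstacles.

On $\partial\mathcal O_i$, the last factor is $\xi_i$ and $\theta_i=\pi/2$, so $a_i^\top u\le0$. On $\partial\mathcal W$, the control vanishes or points towards some $p_j\in\mathcal W$. Nagumo's viability theorem [15] gives solutions in the compact set $\mathcal F$ for all $t\ge0$.

Finally, near any equilibrium $x^*$, we claim that $\|u(x)\|\le C\|x-x^*\|$ for some $C$. Only the case $x^*\in\partial\mathcal O_i$ needs proof. There $u=\xi_i(v)$, with $v$ Lipschitz near $x^*$. If $v(x^*)=0$, use $\|u\|\le\|v\|$. Otherwise $v(x^*)$ is a positive multiple of $a_i$, and the claim follows from (2). By Gronwall's inequality, an equilibrium is neither reached nor left in finite time. ∎

### B. Proof of Lemma 2

*Length.* On a segment of $y_x$, the length equals the decrease of $\|y-x\|$. Consider an arc on $\partial\mathcal B(c,r)$, and put $D=\|x-c\|$ and $\sin\theta=r/D$. The angle $\varphi$ between $y-c$ and $x-c$ decreases from some $\varphi_0<\pi$ to $\varphi_1=\pi/2-\theta$.

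The distance $\rho(\varphi)=\|y-x\|=(D^2+r^2-2Dr\cos\varphi)^{1/2}$ is increasing, and on $(\varphi_1,\pi]$ it satisfies

$$\rho^3\rho''=-Dr(D-r\cos\varphi)(r-D\cos\varphi)\le0.$$

By concavity,

$$\frac{r(\varphi_0-\varphi_1)}{\rho(\varphi_0)-\rho(\varphi_1)}\le\frac{r(\pi-\varphi_1)}{D+r-D\cos\theta}=\frac{\pi/2+\theta}{1+\tan(\theta/2)}\le\kappa.$$

Summing over all pieces gives $\ell(y_x)\le\kappa\|x-x_d\|$.

The convex function $\frac53(1+\tan\frac\theta2)-\frac\pi2-\theta$ is smallest at $\cos\theta=2/3$. Its value there is

$$\frac{5+\sqrt5}3-\Big(\frac\pi2+\arccos\frac23\Big)>2.4120-2.4119>0.$$

Hence $\kappa<5/3$.

*Continuity.* On an arc of $\partial\mathcal O_i$, one has $\dot y=x-y+\mu(y-c_i)$, where
$$\mu=(y-x)^\top(y-c_i)/r_i^2\in[0,\,2r_0/r_i].$$
For $y\in\partial\mathcal O_i$ and $y'\in\mathcal F$, the inequality $\|y'-c_i\|\ge\|y-c_i\|$ gives $(y-c_i)^\top(y-y')\le\frac12\|y-y'\|^2$. Therefore $d:=y_x-y_{x'}$ satisfies $d(0)=0$ and, almost everywhere,

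$$\frac12\frac{\mathrm d}{\mathrm dt}\|d\|^2\le\|x-x'\|\,\|d\|+\frac{2r_0}{\min_ir_i}\|d\|^2.$$

Gronwall's inequality gives joint continuity at finite $t$. Since $\|y_x(t)-x\|$ decreases monotonically to zero for each $x$, joint continuity extends to $t=\infty$. ∎

### C. Proof of Theorem 1

We may assume that the solution is nonconstant, so that it stays in $\mathcal U$. Put $e:=u/\|u\|$ on $\mathcal U$.

*The trajectory is locally shortest.* At each point of $\mathcal U\cap\mathring{\mathcal F}$, the field $e$ agrees with one of finitely many smooth unit fields. These are the direction to $x_d$ and the two tangent directions to each disc.

Each such field $e'$ has straight integral curves, so its Jacobian $J$ satisfies $Je'=0$. Also $J^\top e'=0$, since $\|e'\|=1$. The skew-symmetric $2\times2$ matrix $J-J^\top$ thus has a nontrivial kernel, and hence vanishes.

By Lemma 1, $e$ is locally Lipschitz on $\mathcal U\cap\mathring{\mathcal F}$. Its Jacobian agrees with that of $e'$ almost everywhere on $\{e=e'\}$. Hence $\operatorname{curl}e=0$ almost everywhere, and $e$ is locally a gradient.

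Every point of $\mathcal U$ has a neighborhood $V$ in $\mathcal U$ that is a disc, or a half-disc in a boundary chart. As $e$ is continuous up to the boundary, $e=\nabla\Phi$ on $V$ for some $C^1$ function $\Phi$. The length of a path in $V$ is at least the increment of $\Phi$, with equality along the trajectory. For a sufficiently short piece of the trajectory, competitors that leave $V$ are longer as well. So the trajectory is locally shortest.

*Its homotopy class.* By Lemma 2, the map $(s,t)\mapsto y_{x(s)}(t)$ is continuous from $[0,T]\times[0,\infty]$ to $\mathcal F$. It equals $x_d$ at $t=0$ and $x(s)$ at $t=\infty$. Hence $x|_{[0,T]}$ is homotopic, with fixed endpoints, to the reverse of $y_{x(0)}$ followed by $y_{x(T)}$.

Fact 1 and Lemma 2 now give item 1. Since $\mathcal F$ is bounded, the total length is finite, so $x(t)$ has a limit. The limit is an equilibrium because $u$ is continuous. Letting $T\to\infty$ in item 1 gives item 3. ∎

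### D. Proof of Lemma 3

Translate so that $x_d=0$, and let $z$ be a linear functional that is positive on all obstacles. Near $\{z\le0\}$ one has $u=u_d$, so a solution that reaches this set converges to $0$. We may thus assume that $z(x(t))>0$ for all $t$.

By (1) and (4), there are bounded measurable functions $\mu_i(t)\ge0$ such that
$$\dot x=-\gamma x+\sum_i\mu_i(x-c_i).$$
Put $G(t):=\exp\big(\gamma t-\int_0^t\sum_i\mu_i\big)$ and $m_i(t):=\int_0^tG\mu_i$. Differentiation shows that

$$G(t)\,x(t)=x(0)-\sum_im_i(t)\,c_i.\tag{7}$$

Applying $z$ to (7) shows that the $m_i$ are bounded. The norm of the right side is at least the distance from $x(0)$ to the closed cone $\mathcal C$, which is positive. Since $x$ is bounded, $G\ge G_0$ for some $G_0>0$.

It follows that $\int_0^\infty\sum_i\mu_i\le\sum_im_i(\infty)/G_0<\infty$, and hence $G\to\infty$. The right side of (7) is bounded, so $x\to0$. ∎

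### E. Proof of Lemma 4

Put $\sigma_j:=\lambda^{N-j}$ for $-1\le j\le N$, so that $\sigma_{j-1}=\lambda\sigma_j$. In this proof, $O(\lambda^s)$ denotes $\lambda^s$ times a function that is smooth in $(w,\lambda)$ near $\Sigma\times\{0\}$. All estimates may therefore be differentiated in $w$. A superscript $h$ denotes the horizontal part.

Let $x=X(w)=(\eta\lambda w,O(\lambda^2))$. For small $\lambda$,
$$\|x_d-x\|>\tau_0>\tau_1>\cdots>\tau_N=0,$$
so (4) applies $\xi_0,\dots,\xi_N$ in this order. By (5), each $a_j$ points downward, $\theta_N=\pi/2$, and

$$a_j^h=\sigma_{j-1}\big(\eta(b_j-w)+O(\lambda)\big),\qquad \sin\theta_j=\sigma_j\big(1+O(\lambda)\big).$$

Let $e_{-1}$ be the unit vector along $u_d(x)$, and let $e_j$ be the unit vector along the output of $\xi_j$. Set $\omega_{-1}:=-\eta w/2$. We show by induction that $e_j$ is well defined, points downward if $j<N$, and satisfies

$$e_j^h=\sigma_j\big(\omega_j+O(\lambda)\big).\tag{8}$$

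For $j=-1$, this follows from (5). Suppose that it holds for $j-1$. Both $e_{j-1}$ and $a_j$ then have vertical part $-1+O(\sigma_{j-1}^2)$, so $a_j^\top e_{j-1}=1+O(\sigma_{j-1}^2)$. Hence

$$\pi^\perp(a_j)e_{j-1}=\sigma_{j-1}\big((\zeta_j,0)+O(\lambda)\big),\qquad \zeta_j:=\omega_{j-1}+\eta(w-b_j).$$

Here $\zeta_0=\eta w/2\ne0$, and $\zeta_j\ne0$ for $j\ge1$ by hypothesis. In both cases $\zeta_j/\|\zeta_j\|=\omega_j$.

The displayed vector is nonzero, and its norm is of order $\lambda\sin\theta_j$. So $e_{j-1}$ lies strictly inside $\mathcal K_j(x)$ and off its axis. By (2),

$$e_j=\cos\theta_j\,a_j+\sin\theta_j\big((\omega_j,0)+O(\lambda)\big).$$

The factor $\cos\theta_j$ is smooth and close to $1$ for $j<N$, and is zero for $j=N$. Since $a_j^h=O(\lambda\sigma_j)$, this proves (8).

As $\theta_N=\pi/2$, the control is tangent to $\partial\mathcal O_N$. From $x^h=\eta\lambda w$ and $\sigma_N=1$, we obtain
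$$g_\lambda=\frac{\|u\|}{\eta\lambda}\big(\omega_N+O(\lambda)\big),$$
where $\|u\|$ is smooth and positive by (2). This proves item 1.

For fixed $\lambda$, all projections remain strictly active, with nonzero output, near $X(\Sigma)$. There,
$$\frac{\mathrm d}{\mathrm dt}\|x-c_N\|=-\|u\|\cos\theta_N\le0.$$
This gives $\dot\tau_N=-\|u\|$ while $\tau_N>0$, and shows that solutions cannot leave the sphere. The field is locally Lipschitz off the sphere and smooth on it, so solutions are unique in forward time. ∎

### F. Proof of Lemma 5

Recursion (6) is a consistent one-step scheme, with step $\eta$, for

$$\dot\omega=\pi^\perp(\omega)\big(w-b(t)\big),\qquad\omega(0)=\omega_0(w).\tag{9}$$

Its derivative in $w$ is a consistent scheme for the variational equation. Fix a piecewise constant $b$ on $[0,T]$, and take $N=\lfloor T/\eta\rfloor$ and $b_j=b(j\eta)$. Then $\omega_N\to\omega(T,\cdot)$ in $C^1(Q)$ as $\eta\to0$.

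It therefore suffices to find $b$ for which $\omega(T,\cdot)$ is within $\delta/2$ of $f$, and to take $B>\max\|b\|$. We combine Lie saturation [12] with polynomial approximation, as in [9]–[11].

*Matrix form.* For $p\in\mathbb R^k$, let
$$H_p:=\begin{pmatrix}0&p\\p^\top&0\end{pmatrix}.$$
The matrices $H_p$ and $p\wedge q$, the latter padded with zeros, span $\mathfrak g:=\mathfrak{so}(k,1)$. They satisfy

$$[H_p,H_q]=p\wedge q,\qquad[p\wedge q,H_s]=H_{(p\wedge q)s}.\tag{10}$$

Since $k\ge2$, this gives $[\mathfrak g,\mathfrak g]=\mathfrak g$.

The group $SO_0(k,1)$ acts smoothly on $\mathbb S^{k-1}$ through the rays spanned by the vectors $(\omega,1)$. Its subgroup $SO(k)$ acts by rotations, and $H_p$ generates the vector field $\pi^\perp(\omega)p$. The flows of (9) are thus the finite products of the functions $w\mapsto\exp(tH_{w-b})$ with $t>0$.

Let $\mathcal S$ be the closure of these products in the Banach algebra of $C^1$ matrix functions on $Q$. It is a semigroup. Define

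$$\mathcal L:=\{Y\in C^1(Q,\mathfrak g):\exp(tY)\in\mathcal S\ \text{for all }t\ge0\},\qquad\mathcal E:=\mathcal L\cap(-\mathcal L).$$

By the Lie–Trotter product formula, $\mathcal L$ is a closed convex cone. By the commutator product formula, $\mathcal E$ is a closed Lie algebra. We show in three steps that $\mathcal E=C^1(Q,\mathfrak g)$, writing $H_w$ for the function $w\mapsto H_w$.

*Step 1: constants.* For $s>0$, one has $H_{sw+p}=sH_{w+p/s}\in\mathcal L$. Letting $s\to0$ gives $H_p\in\mathcal L$ for every $p$, and so $H_p\in\mathcal E$. By (10), $\mathcal E$ contains all constant functions. In particular, $\mathcal S$ contains the constant rotations, and conjugation by them preserves $\mathcal L$ and $\mathcal E$.

*Step 2: reversing the drift.* By Step 1, $H_{Aw}\in\mathcal L$ for all $A\in SO(k)$. The diagonal sign matrices of determinant one sum to zero. Summing over those different from $I$ gives $-H_w\in\mathcal L$, and hence $H_w\in\mathcal E$.

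*Step 3: polynomials.* Let $\varepsilon_i$ be the $i$th coordinate vector. By (10),
$$H_w+\big[[H_{\varepsilon_i},H_w],H_{\varepsilon_i}\big]=w_iH_{\varepsilon_i}.$$
Conjugating by rotations and bracketing with constants gives $w_i\mathfrak g\subset\mathcal E$. Since $[\mathfrak g,\mathfrak g]=\mathfrak g$, further brackets give all polynomial maps $Q\to\mathfrak g$. These are dense in $C^1(Q,\mathfrak g)$, so $\mathcal E=C^1(Q,\mathfrak g)$.

*Reaching $f$.* Subdivide a smooth homotopy into maps $f_0=\omega_0,f_1,\dots,f_J=f$ such that the angle $\vartheta_j(w)$ between $f_{j-1}(w)$ and $f_j(w)$ is always less than $\pi/2$. The function
$$Y_j:=\frac{\vartheta_j}{\sin\vartheta_j}\,f_j\wedge f_{j-1}$$
is smooth, and $\exp(Y_j)$ rotates $f_{j-1}$ to $f_j$. Thus $\exp(Y_J)\cdots\exp(Y_1)$ belongs to $\mathcal S$ and maps $\omega_0$ to $f$. Approximating it in $C^1$ by flows of (9) completes the proof. ∎

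### G. Proof of Theorem 3

*Choice of the field.* Let $Q:=\{1\le\|w\|\le3\}$, and let $\Gamma$ be the circle of radius $2$ about the origin in the $(w_1,w_2)$-plane. Near $\Gamma$, define
$$h(w):=(-w_2,w_1,0,\dots,0)+\nu(w)-w,$$
where $\nu(w)$ is the point of $\Gamma$ nearest to $w$. The circle $\Gamma$ is a hyperbolic attracting periodic orbit of $h$. The angular component of $h$ is positive, so $h/\|h\|\ne-\omega_0$.

Take a smooth cutoff $\chi$, with values in $[0,1]$, that is supported in a thin tube around $\Gamma$ and equals $1$ near $\Gamma$. Let $f$ be the normalization of $\chi h/\|h\|+(1-\chi)\omega_0$. It never equals $-\omega_0$, so it is homotopic to $\omega_0$.

Choose $\delta>0$ so that every field within $2\delta$ of $f$ in $C^1(Q)$ has two properties. It has a hyperbolic attracting periodic orbit in $\mathring Q$, and it points strictly away from the origin on $\|w\|=1$.

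*Choice of the world.* Let $B$ be given by Lemma 5, and put
$$R:=2B+3,\qquad \Sigma:=\{1\le\|w\|\le R+1\}.$$
Choose $\eta<1/(R+1+B)$ small enough for Lemma 5, together with the corresponding $b_j$. Apply Lemma 4 on $\Sigma$. Take $\lambda$ so small that the gaps exceed $\Delta$ and $g_\lambda/\|g_\lambda\|$ is within $2\delta$ of $f$ in $C^1(Q)$.

*Item 1.* The field $g_\lambda$ has a hyperbolic attracting periodic orbit, whose image under $X$ is a periodic orbit of (3). A solution starting near this orbit has small $\tau_N$. By Lemma 4, it lands on $\partial\mathcal O_N$ after a path of length $\tau_N$, and then follows $g_\lambda$. So the orbit is orbitally asymptotically stable in $\mathcal F$.

*Item 2.* All obstacles lie strictly above $x_d$, so Lemma 3 applies. Consider the ratio of the horizontal norm of a point to its height above $x_d$. By (5), this ratio is at most $\eta\lambda^{N+1}B$ on $\mathcal C\setminus\{x_d\}$. At $X(w)$, it is at least $\eta\lambda^{N+1}\|w\|/2$. Hence $X(w)\notin\mathcal C$ when $\|w\|>R$, and every solution that reaches such a point converges to $x_d$.

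Let $P\subset\Sigma$ be the set of points whose $g_\lambda$-trajectory reaches $\{\|w\|>R\}$. It is nonempty and relatively open, and it misses the periodic orbit. Since $\Sigma$ is connected, there is a point $w^*\in\overline P\setminus P$.

The trajectory of $w^*$ cannot cross $\|w\|=1$, so it stays in $\{1\le\|w\|\le R\}$ forever. The speed $\|u\|$ is bounded below on the image of this compact set. The solution from $X(w^*)$ therefore has infinite length.

Let $\Lambda<\infty$ be the diameter of $\mathcal F$ in its length metric. Choose $T$ such that this solution has length more than $M\Lambda$ on $[0,T]$. By continuous dependence, the same holds for the solution from $X(w)$, for some $w\in P$ close to $w^*$. That solution also leaves $\mathcal C$ in finite time.

Forward uniqueness and continuity of $u$ give continuous dependence on initial conditions near $X(\Sigma)$. Since $\mathcal C$ is closed, both properties hold for all initial conditions in a neighborhood of $X(w)$ in $\mathcal F$. These solutions converge to $x_d$ by Lemma 3 and are longer than $M\Lambda$. This proves item 2.

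*Perturbations.* All projections are strictly active on the compact patch $X(\Sigma)$. The patch and the field on it therefore vary smoothly with the centers, radii and target. The argument used only a hyperbolic orbit and strict inequalities on compact sets, and these persist. ∎
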